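# Computing FO-Rewritings in $\mathcal{EL}$ that Are Optimal up to a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the size of the smallest rewriting of every FO-rewritable ontology-mediated query (OMQ) that consists of an $\mathcal{ELH}$ ontology and a union of conjunctive queries (UCQ). Up to a factor polynomial in the OMQ, three quantities coincide: the size of the smallest first-order rewriting, with negation and views allowed; one plus the least quantifier rank of a rewriting; and the logarithm of the size of the largest conjunctive query in the minimal UCQ-rewriting. The bound is attained in nonrecursive Datalog with equality, without negation or constants. Given a bound on the rank, such a rewriting can be constructed in time polynomial in the OMQ and the bound. Otherwise exponential time suffices, while time polynomial in the OMQ and its smallest rewriting provably does not. One step of the proof is a general method for removing auxiliary constants from rewritings. It also determines, up to a polynomial factor, the smallest nonrecursive Datalog rewriting of each OMQ based on DL-Lite$_\mathcal{R}$ without negative inclusions.

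## 1 Introduction

Query rewriting allows an ordinary SQL system to answer an ontology-mediated query (OMQ): the ontology is compiled into the query, and the resulting first-order (FO) query is run on the data. For ontologies in DL-Lite, such a rewriting always exists [9]. For $\mathcal{EL}$ it need not, and deciding whether it does is ExpTime-complete both for atomic queries (AQs) [6] and for conjunctive queries (CQs) [4]. Complete algorithms that work well in practice were given by Hansen, Lutz, Seylan, and Wolter for AQs [14], and by Hansen and Lutz for rooted CQs [13]. To keep rewritings small, they share structure and output nonrecursive Datalog (NDL) programs.

It is natural to ask how far such output is from the best possible. The known size bounds for $\mathcal{EL}$ are worst-case bounds for particular formats. They do not say whether a given OMQ has a short rewriting, how to find one, or whether negation and universal quantification help.

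We answer these questions for OMQs whose ontology is formulated in $\mathcal{ELH}$, that is, $\mathcal{EL}$ with role hierarchies, and whose query is a union of CQs (UCQ). Let $Q$ be such an OMQ and assume that it is FO-rewritable. Let $\mathsf{rk}(Q)$ be the least quantifier rank of a rewriting, $\mathsf{opt}(Q)$ the least size of a rewriting in FO with views, and $\mathsf{ndl}(Q)$ the least size of an NDL-rewriting. Let $N(Q)$ be the largest number of variables of a CQ in the minimal UCQ-rewriting. Our main result is that

$$\frac{\log N(Q)}{O(\log |Q|)}-3\;\le\;\mathsf{rk}(Q)\;\le\;\mathsf{opt}(Q)\;\le\;\mathsf{ndl}(Q)\;\le\;\mathrm{poly}(|Q|)\cdot\log N(Q).$$

Thus quantifier rank is the only obstacle to a short rewriting, and negation never saves more than a polynomial factor. A class of FO-rewritable OMQs has rewritings of polynomial size exactly if the CQs in its minimal UCQ-rewritings are of at most exponential size.

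The upper bound is effective. From $Q$ and a number $k$, we build a program of size $\mathrm{poly}(|Q|)\cdot k$ that is always sound, and that is a rewriting whenever *some* FO-rewriting has rank at most $k$. The construction has three steps. We first translate $Q$ into a monadic Datalog program of polynomial size, without enumerating the fork rewritings and splittings that cause the exponential blowups in [13]. We then add a cut rule, which makes derivations logarithmically shallow but needs variables that range over two constants $0$ and $1$. Finally, we remove these constants. This last step is impossible in general [11], and we identify the exact obstruction: it is the monotone circuit complexity of the query on data with a single individual.

We also settle the cost of finding a suitable $k$. For FO-rewritable $Q$, a rewriting of size $\mathrm{poly}(|Q|)\cdot\mathsf{opt}(Q)$ can be computed in exponential time, and no algorithm finds rewritings in time polynomial in $|Q|+\mathsf{opt}(Q)$. Moreover, monadic NDL-rewritings can be exponentially larger than optimal ones.

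All results concern size. Our programs use predicates of polynomial arity, and we make no claim about how fast a database system evaluates them. Rewritings may use equality, but no other built-in predicates. Longer proofs are in the appendix.

**Related Work.** For AQs in $\mathcal{EL}$, tight worst-case bounds on UCQ-rewritings are given in [6], and monadic NDL-rewritings, including an exponential worst case, are studied in [14]. Small *recursive* Datalog rewritings are constructed in [21]. Lutz and Sabellek [17] determine for each OMQ based on $\mathcal{EL}$ whether it is rewritable into FO and into linear Datalog. We are not aware of earlier approximation guarantees for the size of rewritings of individual OMQs.

For DL-Lite, Gottlob and Schwentick [12] obtain polynomial NDL-rewritings by computing with two constants, and we borrow this idea. Without constants there are exponential lower bounds, proved by extracting monotone circuits from rewritings on one-individual data [5, 11]. Theorem 1 is a converse to that method.

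Several other ingredients adapt known techniques. Tree parts are a variant of tree witnesses [15] and fork elimination [16], and a linear bound on the number of relevant tree-shaped subqueries appears in [17]. The balancing of derivations follows Brent [7] and Ruzzo [20]. Lemma 4 is a version with answer variables of Rossman's argument for the equi-rank homomorphism preservation theorem [19], which uses the construction of Cai, Fürer, and Immerman [8]. Our pumping argument and our encoding of computations are in the style of [4, 6, 10].

## 2 Preliminaries

We largely follow the notation of [13] and refer to [2] for the semantics. An *$\mathcal{ELH}$-TBox* is a finite set of $\mathcal{EL}$ concept inclusions $C\sqsubseteq D$ and role inclusions $r\sqsubseteq s$. We write $\sqsubseteq^*$ for the reflexive and transitive closure of the role inclusions. ABoxes are finite and non-empty. An OMQ $Q=(\mathcal T,\Sigma,q)$ from $(\mathcal{ELH},\text{UCQ})$ consists of an $\mathcal{ELH}$-TBox, a finite non-empty ABox signature, and a UCQ $q(\mathbf x)$ without equality. We write $\mathcal A\models Q(\mathbf a)$ if the tuple $\mathbf a$ over $\mathsf{Ind}(\mathcal A)$ is a certain answer on the $\Sigma$-ABox $\mathcal A$. The size $|\cdot|$ of an object is its number of symbols, with names and variables counting one each. Logarithms are to base 2.

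A *pointed ABox* is a pair $(\mathcal A,\mathbf a)$. Homomorphisms of pointed ABoxes respect the distinguished tuples, and they preserve certain answers.

The certain answers are the answers on the *universal model* obtained by chasing $\mathcal A$ with $\mathcal T$. This model consists of $\mathcal A$, with role assertions closed under $\sqsubseteq^*$, and of directed trees of anonymous elements below the individuals. The edge into an anonymous element carries exactly the roles $s$ with $r\sqsubseteq^* s$, for some role $r$ of $\mathcal T$.

**Rewritings.** All variables of a rewriting range over $\mathsf{Ind}(\mathcal A)$. An *NDL-program* is a nonrecursive Datalog program with a goal predicate, with equality, and without constants. For convenience, rule bodies may be positive Boolean combinations of atoms, and we impose no safety condition. Both conventions can be removed by defining a predicate for the active domain and one for each subformula. Apart from $O(|\Sigma|)$ additional rules, this increases the size by a factor linear in the number of variables per rule, which will always be polynomial in $|Q|$.

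An *FO-program* is a sequence of FO definitions of new predicates (views), each of which uses only $\Sigma$, equality, and earlier views. We count FO-formulas and NDL-programs as FO-programs. A program is *sound* for $Q$ if it returns only certain answers on $\Sigma$-ABoxes, and a *rewriting* if it returns exactly these.

For FO-rewritable $Q$, let $\mathsf{opt}(Q)$ and $\mathsf{ndl}(Q)$ be the least size of an FO-program and of an NDL-program that is a rewriting. Let $\mathsf{rk}(Q)$ be the least quantifier rank of an FO-formula that is a rewriting. Unfolding the views shows that $\mathsf{rk}(Q)\le\mathsf{opt}(Q)\le\mathsf{ndl}(Q)$.

**The minimal UCQ-rewriting.** By the homomorphism preservation theorem for finite structures [18], an FO-rewritable OMQ has a rewriting that is a UCQ with equality; see [3]. So there is a finite set $\mathcal M(Q)$ of pointed $\Sigma$-ABoxes such that $\mathcal A\models Q(\mathbf a)$ iff some member maps homomorphically to $(\mathcal A,\mathbf a)$. We choose it so that no member maps to another and every endomorphism of a member is an automorphism. This is the *minimal UCQ-rewriting*. Let $N(Q)$ be the largest number of individuals in a member, or $2$ if that is larger or there is no member.

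**Lemma 1.** *Let $(\mathcal P,\mathbf a)\in\mathcal M(Q)$, let $\mathcal B\models Q(\mathbf b)$, and let $\pi:(\mathcal B,\mathbf b)\to(\mathcal P,\mathbf a)$ be a homomorphism. Then there is a homomorphism $\sigma:(\mathcal P,\mathbf a)\to(\mathcal B,\mathbf b)$ with $\pi\circ\sigma=\mathrm{id}$. In particular, $\sigma$ is injective.*

*Proof.* Some member has a homomorphism $g$ to $(\mathcal B,\mathbf b)$. It maps to $(\mathcal P,\mathbf a)$ by $\pi\circ g$, so it is $(\mathcal P,\mathbf a)$ and $\pi\circ g$ is an automorphism. Take $\sigma=g\circ(\pi\circ g)^{-1}$. ∎

**Forests.** A pointed ABox $(\mathcal A,\mathbf a)$ is a *forest with core* $C\subseteq\mathsf{Ind}(\mathcal A)$ if

1. $C$ contains $\mathbf a$;
2. no role assertion leads from outside $C$ into $C$;
3. every individual outside $C$ has exactly one incoming role assertion and is reachable from $C$ by a directed path.

These are essentially the pseudo ditree ABoxes of [4]. Every pointed ABox is a forest with core $\mathsf{Ind}(\mathcal A)$. An *$m$-forest* is a forest in which $|C|\le m$ and every individual has at most $m$ successors outside $C$.

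## 3 Tree Parts of CQs

We first separate the recursion in an OMQ from its joins. Call a Datalog program $\Pi$ *simple* if its rules have the forms

$$X(x)\leftarrow A(x),\qquad X(x)\leftarrow Y_1(x)\wedge\dots\wedge Y_j(x),\qquad X(x)\leftarrow r(x,y)\wedge Y(y),$$

where $A,r\in\Sigma$, $j\ge0$, and $X,Y,Y_i$ are intensional. Let $\Pi(\mathcal A)$ be the closure of $\mathcal A$ under $\Pi$. The *type* $\mathsf{tp}(a)$ is the set of all intensional $X$ with $X(a)\in\Pi(\mathcal A)$.

Let $p$ be a CQ in $q$. A non-empty set $S$ of quantified variables is a *tree part* of $p$ if $p|_S$ is connected and there is a *level* function $\ell:S\to\{1,2,\dots\}$ that takes the value $1$ and satisfies the following for all $r(z,u)\in p$:

- if $z\in S$, then $u\in S$ and $\ell(u)=\ell(z)+1$;
- if $z\notin S$ and $u\in S$, then $\ell(u)=1$.

Atoms of the second kind *enter* $S$, and $\mathsf{in}(S)$ is the set of their first variables. By connectedness, $\ell$ is unique. Put $\mathsf{top}(S)=\ell^{-1}(1)$.

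**Lemma 2.** *Any two tree parts of $p$ are disjoint or nested. There are at most $|\mathsf{var}(p)|$ tree parts, and they can be computed in polynomial time. Every connected component $S'$ of $S\setminus\mathsf{top}(S)$ is a tree part with $\emptyset\ne\mathsf{in}(S')\subseteq\mathsf{top}(S)$.*

Extend $\mathcal T$ to $\mathcal T'$ by the following inclusions for every tree part $S$. Here $A_S$ and $B_S$ are fresh, and $r$ ranges over the roles in $\mathcal T$ and $\Sigma$.

- $D_S\sqsubseteq A_S$, where $D_S$ is the conjunction of all $A$ with $A(u)\in p$ for some $u\in\mathsf{top}(S)$, and of all $B_{S'}$ with $S'$ a component of $S\setminus\mathsf{top}(S)$.
- If $\mathsf{in}(S)\neq\emptyset$: $\exists r.A_S\sqsubseteq B_S$, provided that $r\sqsubseteq^*s$ for all atoms $s(z,u)$ that enter $S$.
- If $\mathsf{in}(S)=\emptyset$: $A_S\sqsubseteq B_S$ and $\exists r.B_S\sqsubseteq B_S$.

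Let $\Pi$ be the standard simple program whose predicate $X_A$ computes the certain answers to $A(x)$ under $\mathcal T'$; it is recalled in the appendix. If $\mathsf{in}(S)\ne\emptyset$, fix $z_0\in\mathsf{in}(S)$ and put $\theta_S=X_{B_S}(z_0)\wedge\bigwedge_{z\in\mathsf{in}(S)}z=z_0$. Otherwise, fix $u_0\in S$ and put $\theta_S=X_{B_S}(u_0)$. Finally, define

$$\psi(\mathbf x,\mathbf y)=\bigvee_{p\text{ in }q}\ \bigwedge_{\alpha\in p}\Big(\alpha^*\vee\bigvee_{S\text{ contains a variable of }\alpha}\theta_S\Big).$$

Here $\mathbf y$ lists the quantified variables of $q$, $A(z)^*=X_A(z)$, and $s(z,u)^*$ is the disjunction of all $r(z,u)$ with $r\in\Sigma$ and $r\sqsubseteq^*s$.

*Example 1.* The CQ $\exists y_1y_2z\;r(x,y_1)\wedge r(x,y_2)\wedge s(y_1,z)\wedge s(y_2,z)$ has the tree parts $S'=\{z\}$ and $S=\{y_1,y_2,z\}$. The conjunct of $\psi$ for $s(y_1,z)$ is $s(y_1,z)^*\vee\big(X_{B_{S'}}(y_1)\wedge y_2=y_1\big)\vee X_{B_S}(x)$, omitting trivial equalities. ⊣

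**Proposition 1.** *$\Pi$ and $\psi$ can be computed in polynomial time, and $\mathcal A\models Q(\mathbf a)$ iff $\Pi(\mathcal A)\models\psi(\mathbf a,\mathbf b)$ for some $\mathbf b$. If $(\mathcal A,\mathbf a)$ is a forest, then $\mathbf b$ can be chosen in its core.*

From now on, let $m=\max\{2,|\Pi|,4|\mathbf x\mathbf y|\}$, which is polynomial in $|Q|$.

**Lemma 3.** *If $Q$ is FO-rewritable, then every member of $\mathcal M(Q)$ is an $m$-forest.*

## 4 Shallow Derivations

Unfolding $\Pi$ gives a program whose size grows with the depth of the members of $\mathcal M(Q)$, and this depth can be exponential. We shorten derivations by splitting the data in the middle: derive the goal under a hypothesis about an individual, and prove the hypothesis separately.

*Example 2.* Consider $\exists r.A\sqcap\exists r.B\sqsubseteq A\sqcap B$ on an $r$-path whose last individual satisfies $A$ and $B$. To derive $A$ at the first individual, both $A$ and $B$ are needed at every later one. A hypothesis must therefore be a *set* of predicates, and in general there are exponentially many such sets. ⊣

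We store the set in variables. An *NDL-program with bits* has a second sort of variables that range over $\{0,1\}$. They occur only in intensional atoms and in atoms $\beta=0$ and $\beta=1$. Let $\boldsymbol\beta$ and $\boldsymbol\gamma$ be tuples with one bit variable $\beta_Y$, respectively $\gamma_Y$, for each intensional predicate $Y$ of $\Pi$. We identify their values with sets of predicates.

For $k\ge1$, put $d=(2m+2)k+m^2$. The program $\Gamma_k$ has predicates $X^i(x,z,\boldsymbol\beta)$ for $0\le i\le d$. They express that $X(x)$ follows from the hypothesis that $z$ satisfies the predicates in $\boldsymbol\beta$. The rules are

$$\begin{aligned}
X^0(x,z,\boldsymbol\beta)&\leftarrow x=z\wedge\beta_X=1\\
X^{i+1}(x,z,\boldsymbol\beta)&\leftarrow X^i(x,z,\boldsymbol\beta)\\
X^{i+1}(x,z,\boldsymbol\beta)&\leftarrow \varphi^i\qquad\text{for each rule }X(x)\leftarrow\varphi\text{ of }\Pi\\
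X^{i+1}(x,z,\boldsymbol\beta)&\leftarrow X^i(x,z',\boldsymbol\gamma)\wedge\textstyle\bigwedge_Y\big(\gamma_Y=0\vee Y^i(z',z,\boldsymbol\beta)\big)\\
\mathsf{goal}(\mathbf x)&\leftarrow\psi^d\wedge\textstyle\bigwedge_Y\beta_Y=0 .
\end{aligned}$$

Here $\varphi^i$ and $\psi^d$ result from replacing each intensional atom $Y(v)$ with $Y^i(v,z,\boldsymbol\beta)$ and $Y^d(v,z,\boldsymbol\beta)$, respectively, where $z$ is fresh. We call the fourth rule the *cut rule*. The size of $\Gamma_k$ is at most $\mathrm{poly}(|Q|)\cdot k$.

**Proposition 2.** *$\Gamma_k$ is sound for $Q$. If $Q$ is FO-rewritable and $N(Q)\le2^k$, then $\Gamma_k$ is a rewriting of $Q$.*

## 5 Eliminating Bits

One would like to use two individuals from the data as $0$ and $1$. But a positive program cannot check that they are distinct, and if they coincide, then $\Gamma_k$ may use hypotheses without proving them. We solve this by encoding $0$ and $1$ as two *tuples* that coincide only when the answer is correct anyway.

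In this section, $Q$ is any query over $\Sigma$ whose answers are preserved under homomorphisms. For $\Lambda\subseteq\Sigma$, let $\mathcal A_\Lambda$ consist of $A(c)$ and $r(c,c)$ for all $A,r\in\Lambda$. Put $f_Q(\Lambda)=1$ if $\Lambda\neq\emptyset$ and $\mathcal A_\Lambda\models Q(c,\dots,c)$, and $f_Q(\Lambda)=0$ otherwise. This is a monotone Boolean function with one input for each symbol of $\Sigma$. Let $\mathsf{mon}(Q)\ge1$ be the least size of a monotone circuit for it.

Let $\Gamma$ be a program with bits and $G$ a monotone circuit for $f_Q$. Let $\mathbf c=(c_1,\dots,c_s)$ be a tuple of fresh variables: one for each answer position, one variable $c_A$ for each concept name in $\Sigma$, and two variables $c_r,c'_r$ for each role name in $\Sigma$. The program $\Gamma^\circ$ is constructed as follows.

1. Add the arguments $\mathbf c$ to every intensional atom of $\Gamma$.
2. In each rule, add $\beta=0\vee\beta=1$ to the body for every bit variable $\beta$ of the rule. Then replace $\beta$ with an $s$-tuple $\mathbf v_\beta$ of ordinary variables, $\beta=1$ with $\mathbf v_\beta=\mathbf c$, and $\beta=0$ with $\mathbf v_\beta=(c_1,\dots,c_1)$.
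3. Add a predicate $G_g(\mathbf c)$ for each gate $g$ of $G$, with rules that evaluate $G$ on the inputs $A(c_A)$ and $r(c_r,c_r')$.
4. Add the new goal rule $\mathsf{goal}^\circ(\mathbf x)\leftarrow\mathsf{goal}(\mathbf x,\mathbf c)\wedge G_{\mathrm{out}}(\mathbf c)\wedge\bigwedge_i c_i=x_i$, where $i$ ranges over the answer positions.

**Theorem 1.** *Let $Q$ be preserved under homomorphisms and let $\Gamma$ be sound for $Q$. Then $\Gamma^\circ$ is an NDL-program of size $O\big((|\mathbf x|+|\Sigma|)(|\Gamma|+|G|)\big)$ that is sound for $Q$ and returns all answers of $\Gamma$.*

*Proof.* The size bound is immediate. Suppose that $\Gamma^\circ$ derives $\mathsf{goal}^\circ(\mathbf a)$ on $\mathcal A$. The whole derivation uses one value $\mathbf e$ for $\mathbf c$.

If $\mathbf e$ is not constant, then the encodings $\mathbf e$ and $(e_1,\dots,e_1)$ of $1$ and $0$ differ. The derivation then decodes into a derivation in $\Gamma$, so $\mathcal A\models Q(\mathbf a)$.

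If $\mathbf e=(e,\dots,e)$, then $\mathbf a=(e,\dots,e)$. Let $\Lambda$ be the set of true inputs of $G$. Then $f_Q(\Lambda)=1$, and $c\mapsto e$ is a homomorphism from $\mathcal A_\Lambda$ to $\mathcal A$. Again, $\mathcal A\models Q(\mathbf a)$.

Conversely, suppose that $\Gamma$ returns $\mathbf a$ on $\mathcal A$, so that $\mathcal A\models Q(\mathbf a)$. Let $\Lambda$ be the set of symbols that occur in $\mathcal A$. Since $\mathcal A$ maps to $\mathcal A_\Lambda$, we have $f_Q(\Lambda)=1$. Choose $\mathbf e$ to consist of $\mathbf a$, the arguments of one assertion for each symbol in $\Lambda$, and arbitrary individuals elsewhere. Then $G_{\mathrm{out}}(\mathbf e)$ holds. Since rule bodies are positive, encoding the derivation in $\Gamma$ gives a derivation of $\mathsf{goal}(\mathbf a,\mathbf e)$, whether or not the two encodings differ. ∎

For $Q$ from $(\mathcal{ELH},\text{UCQ})$, a circuit $G$ can be built in polynomial time. On $\mathcal A_\Lambda$, the program $\Pi$ is propositional and reaches its fixpoint in $m$ rounds. It suffices to unfold these rounds, evaluate $\psi$ with all equalities true, and require $\Lambda\ne\emptyset$. We use this circuit in $\Gamma_k^\circ$.

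For DL-Lite, Theorem 1 shows that the lower bound method of [5, 11] is complete.

**Corollary 1.** *Let $Q$ consist of a DL-Lite$_\mathcal R$ TBox without negative inclusions, a finite ABox signature $\Sigma$, and a CQ. Then $\mathsf{mon}(Q)=O(\mathsf{ndl}(Q)+|\Sigma|)$ and $\mathsf{ndl}(Q)\le\mathrm{poly}(|Q|)\cdot\mathsf{mon}(Q)$.*

## 6 Optimal Rewritings

We return to $(\mathcal{ELH},\text{UCQ})$. The members of $\mathcal M(Q)$ have small degree, so large members force a large quantifier rank.

**Lemma 4.** *If $Q$ has an FO-rewriting of quantifier rank at most $k$, then $N(Q)\le(2m)^{k+3}$.*

**Theorem 2.** *Given $Q$ from $(\mathcal{ELH},\mathrm{UCQ})$ and $k\ge1$, one can construct in time polynomial in $|Q|$ and $k$ an NDL-program of size at most $\mathrm{poly}(|Q|)\cdot k$ that is sound for $Q$, and that is a rewriting if $Q$ has an FO-rewriting of quantifier rank at most $k$. Moreover, every FO-rewritable $Q$ from this language satisfies*

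$$\frac{\log N(Q)}{\log 2m}-3\;\le\;\mathsf{rk}(Q)\;\le\;\mathsf{opt}(Q)\;\le\;\mathsf{ndl}(Q)\;\le\;\mathrm{poly}(|Q|)\cdot\log N(Q).$$

*Proof.* Take $\Gamma_{k'}^\circ$ with $k'=(k+3)\lceil\log 2m\rceil$, and apply Lemma 4, Proposition 2, and Theorem 1. The first inequality is Lemma 4. The last is witnessed by $\Gamma^\circ_{\lceil\log N(Q)\rceil}$. ∎

In particular, given $Q$ and any rewriting of $Q$ by an FO-program, we obtain an NDL-rewriting in polynomial time by taking for $k$ the size of that program.

Theorem 2 does not extend to $\mathcal{ELH}$ with inverse roles. This logic contains the TBoxes of Corollary 1, for which the rank is always polynomial [9] while NDL-rewritings can be of exponential size [11].

## 7 Finding the Parameter

It remains to choose $k$ when no rewriting is known. We cannot afford to inspect $\mathcal M(Q)$, whose members can be of double exponential size. Instead, we estimate $N(Q)$ by counting the edges whose removal destroys an answer. Tracking the effects of all removals at once would take double exponentially many states, but tracking two at a time suffices to approximate $\log N(Q)$.

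**Theorem 3.** *Given an FO-rewritable $Q$ from $(\mathcal{ELH},\mathrm{UCQ})$, one can compute in time $2^{\mathrm{poly}(|Q|)}$ an NDL-rewriting of size at most $\mathrm{poly}(|Q|)\cdot\mathsf{opt}(Q)$.*

For CQs, FO-rewritability can be tested beforehand within the same time bound [4]. The following lower bounds hold already for AQs and do not rely on any complexity-theoretic assumption. Call a program *monadic* if its intensional predicates have arity at most one.

**Theorem 4.** *There are constants $c,\varepsilon>0$ such that the following hold for FO-rewritable OMQs from $(\mathcal{EL},\mathrm{AQ})$.*

1. *There are arbitrarily large $Q$ with $\mathsf{opt}(Q)\ge2^{|Q|^\varepsilon}$.*
2. *It is ExpTime-hard to distinguish $\mathsf{opt}(Q)\le|Q|^c$ from $\mathsf{opt}(Q)\ge2^{|Q|^\varepsilon}$. No algorithm computes a rewriting of each such $Q$ in time polynomial in $|Q|+\mathsf{opt}(Q)$.*
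3. *There are arbitrarily large $Q$ with $\mathsf{ndl}(Q)\le|Q|^c$ all of whose monadic NDL-rewritings have size at least $2^{|Q|^\varepsilon}$.*

## 8 Conclusion

For FO-rewritable OMQs from $(\mathcal{ELH},\text{UCQ})$, a single number determines the size of the best rewriting up to a polynomial factor, and the difficulty of constructing such a rewriting lies in finding this number. We leave open whether the same guarantee can be achieved with predicates of bounded arity; by Theorem 4, arity one is not enough. It would also be interesting to find a characterization for $\mathcal{ELI}$, which has to take both $\mathsf{rk}(Q)$ and $\mathsf{mon}(Q)$ into account, and to test whether a selective use of the cut rule improves the output of existing systems.

# Appendix

## A Proofs for Section 3

**Proof of Lemma 2.** Let $S$ and $S'$ be tree parts with level functions $\ell$ and $\ell'$ that share a variable $v$. We may assume that $\delta=\ell(v)-\ell'(v)\ge0$. Call $z\in S'$ *good* if $z\in S$ and $\ell(z)=\ell'(z)+\delta$. Consider an atom $r(z,u)$ within $S'$. If $z$ is good, then so is $u$. If $u$ is good, then $\ell(u)\ge\ell'(u)\ge2$, so the atom does not enter $S$, and $z$ is good. By connectedness, $S'\subseteq S$. If $\delta=0$, then $S=S'$ by symmetry.

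Hence $S$ is determined by any variable $u\in\mathsf{top}(S)$. To compute it, give $u$ level 1 and repeatedly add all successors of added variables, and all predecessors of added variables of level at least 2, assigning levels accordingly. Doing this for every $u$ and checking the definition yields all tree parts.

Let $S'$ be a component of $S\setminus\mathsf{top}(S)$. It is closed under successors. An atom that enters $S'$ ends at level at least 2, so it starts in $S$. It therefore starts in $\mathsf{top}(S)$ and ends at level 2. Such an atom exists because $S$ is connected. Thus $\ell-1$ is a level function for $S'$. ∎

**Proof of Proposition 1.** We first recall $\Pi$. Bring $\mathcal T'$ into the usual normal form, with concept inclusions $\top\sqsubseteq A$, $B_1\sqcap B_2\sqsubseteq A$, $\exists s.B\sqsubseteq A$, and $A\sqsubseteq\exists s.B$. The program contains

- $X_A(x)\leftarrow A(x)$ for $A\in\Sigma$;
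- the obvious rules for inclusions of the first two forms;
- $X_A(x)\leftarrow r(x,y)\wedge X_B(y)$ for each inclusion $\exists s.B\sqsubseteq A$ and each $r\in\Sigma$ with $r\sqsubseteq^*s$;
- $X_A(x)\leftarrow X_B(x)$ whenever $\mathcal T'\models B\sqsubseteq A$.

The last rules account for the anonymous trees, and subsumption is decidable in polynomial time [1]. Let $\mathcal U$ be the universal model of $\mathcal A$ and $\mathcal T$, with the least interpretation of the fresh names that satisfies $\mathcal T'$. Then $X_A(a)\in\Pi(\mathcal A)$ iff $a\in A^{\mathcal U}$.

"If". By induction on $|S|$, if $e\in A_S^{\mathcal U}$, then $p|_S$ has a match in $\mathcal U$ that sends $\mathsf{top}(S)$ to $e$. Indeed, $e$ satisfies the concept atoms on $\mathsf{top}(S)$. For each component $S'$ of $S\setminus\mathsf{top}(S)$, it has a successor in $A_{S'}^{\mathcal U}$ along all roles that enter $S'$. It follows that if an assignment $g$ satisfies $\theta_S$, then $g$ can be redefined on $S$ so that it satisfies in $\mathcal U$ all atoms with a variable in $S$.

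Let $g$ satisfy the disjunct of $\psi$ for $p$, and consider the maximal tree parts $S$ for which $\theta_S$ holds. They are pairwise disjoint by Lemma 2. None of them meets $\mathsf{in}(S)$ for another one, because tree parts are closed under successors. So we can redefine $g$ on all of them at once. An atom $\alpha$ that has no variable in these sets satisfies $\alpha^*$, and thus holds in $\mathcal U$. We obtain a match of $p$.

"Only if". Let $(\mathcal A,\mathbf a)$ be a forest with core $C$, possibly $C=\mathsf{Ind}(\mathcal A)$. In $\mathcal U$, each element outside $C$ has a unique predecessor and a *depth*, its distance from $C$. The edge into it carries exactly the super-roles of one role from $\mathcal T$ or $\Sigma$, and it has no edge into $C$. Let $h$ be a match of a CQ $p$ of $q$ with $h(\mathbf x)=\mathbf a$.

We claim that if a tree part $S$ is mapped outside $C$, then $h$ sends $\mathsf{top}(S)$ to a single element, which is in $A_S^{\mathcal U}$. By connectedness, $\mathrm{depth}(h(u))-\ell(u)$ is a constant $\delta\ge0$ on $S$. The ancestor of $h(u)$ of depth $\delta+1$ is the same for adjacent variables, and so it is one element $e$ for all $u\in S$. For $u\in\mathsf{top}(S)$, this means $h(u)=e$. By induction on $|S|$, the top of each component $S'$ of $S\setminus\mathsf{top}(S)$ is sent to one element of $A_{S'}^{\mathcal U}$. This element is a child of $e$, and the edge to it carries all roles that enter $S'$. So $e\in B_{S'}^{\mathcal U}$, and the claim follows.

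Let $g(u)$ be $h(u)$ if $h(u)\in C$, and the root in $C$ of the tree containing $h(u)$ otherwise. Each connected component $S$ of the set of variables mapped outside $C$ is a tree part, with depths, suitably shifted, as levels. Let $e$ be the image of $\mathsf{top}(S)$.

- If $\mathsf{in}(S)\ne\emptyset$, then all of $\mathsf{in}(S)$ is mapped to the predecessor of $e$, which is in $C$ and satisfies $B_S$.
- If $\mathsf{in}(S)=\emptyset$, then $B_S$ propagates from $e$ to the root of its tree.

In both cases, $g$ satisfies $\theta_S$. All remaining atoms $\alpha$ are mapped into $C$ and satisfy $\alpha^*$. Assigning the variables not in $p$ arbitrarily in $C$, we satisfy $\psi$ within $C$. ∎

**Proof of Lemma 3.** Let $(\mathcal P,\mathbf a)\in\mathcal M(Q)$ and $\Pi(\mathcal P)\models\psi(\mathbf a,\mathbf b)$. For each individual in $\mathbf a\mathbf b$, pick an assertion that contains it. Let $C_0$ be the set of individuals in these assertions, so that $|C_0|\le m/2$.

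Suppose that $\Pi$ needs $t$ rounds on $\mathcal P$. For each individual $c$ and each rule $X(x)\leftarrow r(x,y)\wedge Y(y)$ that applies at $c$, choose an $r$-successor of $c$ at which $Y$ is derived earliest. Let $\mathcal B$ consist of $\mathcal P|_{C_0}$ and, below each $c\in C_0$, the unraveling of $\mathcal P$ along the chosen edges to depth $t$, with all concept assertions copied.

By induction on $i$, a fact derived at $c$ in round $i$ is derived at every copy of $c$ of depth at most $t-i$. Hence $\mathcal B\models Q(\mathbf a)$. By Lemma 1, we may regard $\mathcal P$ as a subset of $\mathcal B$. Moreover, the projection from $\mathcal B$ to $\mathcal P$ is surjective, so $\mathcal P$ has at most $|C_0|$ connected components.

Take as the core the individuals of $\mathcal P$ that are in $C_0$ or have no incoming assertion. Those of the second kind that are not in $C_0$ lie in distinct components. So the core has at most $2|C_0|\le m$ elements, and every individual has at most $|\Pi|\le m$ successors outside it. ∎

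## B Proofs for Section 4

**Proof of Proposition 2.** By induction on $i$, if $X^i(a,b,F)$ is derived, then $X(a)\in\Pi(\mathcal A\cup\{Y(b)\mid Y\in F\})$. With $F=\emptyset$ and Proposition 1, this gives soundness.

The answers of $\Gamma_k$ are preserved under homomorphisms. By Lemma 3, it thus suffices to prove completeness on an $m$-forest with at most $2^k$ individuals. Say that $a$ is *$i$-solved for* $(b,F)$ if $X^i(a,b,F)$ is derived for all $X\in\mathsf{tp}(a)$. We use two observations.

- *(Step)* If all successors of a non-core individual $a$ are $i$-solved for $(b,F)$, then $a$ is $(i+m)$-solved for $(b,F)$. This holds since $\mathsf{tp}(a)$ follows from the types of the successors in at most $m$ rounds.
- *(Cut)* If $a$ is $i$-solved for $(c,\mathsf{tp}(c))$ and $c$ is $i$-solved for $(b,F)$, then $a$ is $(i+1)$-solved for $(b,F)$.

For a non-core individual $a$, let $\|a\|$ be the number of individuals in its subtree. Put $w=2m+2$. We prove the following by induction on $j$, for all non-core $a$.

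- $(\mathrm A_j)$ If $\|a\|<2^j$, then $a$ is $wj$-solved for every $(b,F)$.
- $(\mathrm B_j)$ If $b$ is in the subtree of $a$ and $\|a\|-\|b\|<2^j$, then $a$ is $wj$-solved for $(b,\mathsf{tp}(b))$.

Claim $(\mathrm A_0)$ is vacuous. In $(\mathrm B_0)$ we have $a=b$, and the first rule of $\Gamma_k$ applies.

For $(\mathrm A_{j+1})$, let $2^j\le\|a\|<2^{j+1}$, and let $c$ be a lowest individual in the subtree of $a$ with $\|c\|\ge2^j$. By $(\mathrm A_j)$ and (Step), $c$ is $(wj+m)$-solved for every $(b,F)$. Since $\|a\|-\|c\|<2^j$, claim $(\mathrm B_j)$ and (Cut) show that $a$ is $(wj+m+1)$-solved for every $(b,F)$. This is stronger than required.

For $(\mathrm B_{j+1})$, let $2^j\le\|a\|-\|b\|<2^{j+1}$, and let $c$ be the lowest individual on the path from $a$ to $b$ with $\|c\|-\|b\|\ge2^j$. The child of $c$ on this path is $wj$-solved for $(b,\mathsf{tp}(b))$ by $(\mathrm B_j)$. The other children of $c$ have subtrees of size less than $2^{j+1}$, so they are $(wj+m+1)$-solved for this pair by the previous paragraph. By (Step), $c$ is $(wj+2m+1)$-solved for it. Since $\|a\|-\|c\|<2^j$, claim $(\mathrm B_j)$ and (Cut) finish the induction.

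By $(\mathrm A_k)$, all non-core individuals are $wk$-solved for every $(b,F)$. The at most $m^2$ intensional facts about the core follow in at most $m^2$ further rounds. So all individuals are $d$-solved for $(b,\emptyset)$, and Proposition 1 gives completeness. ∎

## C Proofs for Section 5

**Proof of Corollary 1.** On one-individual ABoxes, every intensional predicate of an NDL-program is a single gate. Conjoining the output with the disjunction of all inputs gives a monotone circuit for $f_Q$. This is the argument of [11].

For the upper bound, we use two standard facts about DL-Lite$_\mathcal R$ [9]: query answering is in NP in combined complexity, and every answer is witnessed by a subset of the ABox with $O(|Q|)$ individuals. As in [12], these give a rewriting with bits of polynomial size. It has one rule, with variables $\mathbf x\mathbf y$ for the individuals of the witness. For each $\Sigma$-atom or equality $\alpha$ over $\mathbf x\mathbf y$, the body has a bit $\beta_\alpha$ and the conjunct $\beta_\alpha=0\vee\alpha$.

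The body also requires that the atoms with $\beta_\alpha=1$, viewed as an ABox after identifying equated variables, have $\mathbf x$ as a certain answer. This is an NP property of the bits. By the Cook–Levin construction, it is expressed by a polynomial-size CNF with additional bit variables. Now apply Theorem 1. ∎

## D Proofs for Section 6

**Proof of Lemma 4.** Let $(\mathcal P,\mathbf a)\in\mathcal M(Q)$. Consider its underlying simple undirected graph with $\mathbf a$ removed. By Lemma 3, this graph has degree less than $2m$ and at most $m+m^2$ components. We show that every component $K$ has fewer than $(2m)^{k+1}$ vertices. Then $\mathcal P$ has at most $m+(m+m^2)(2m)^{k+1}\le(2m)^{k+3}$ individuals.

Assume that $|K|\ge(2m)^{k+1}$. For $\chi:K\to\mathbb Z_2$, define a structure $\mathcal P^\chi$ as follows. Its elements are the individuals outside $K$ and the pairs $(v,f)$, where $v\in K$, $f$ maps the edges of $K$ at $v$ to $\mathbb Z_2$, and the values of $f$ sum to $\chi(v)$. Let $\pi$ be the projection to $\mathcal P$. A fact holds in $\mathcal P^\chi$ if its projection is in $\mathcal P$ and, in case it relates $(v,f)$ and $(v',f')$, the maps $f$ and $f'$ agree on their common domain. Write $\mathcal P^0$ for the structure with $\chi=0$, and $\mathcal P^u$ for the one where $\chi$ is $1$ exactly at $u\in K$. The individuals in $\mathbf a$ occur in facts of each of these structures.

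The ABox formed by the facts of $\mathcal P^0$ has the answer $\mathbf a$, since $\mathcal P$ maps to it by $v\mapsto(v,0)$. The ABox formed by the facts of $\mathcal P^u$ does not. Otherwise, Lemma 1 would give elements $(v,f_v)$, for $v\in K$, that agree on every edge. The sum of all values of all $f_v$ would then be $0$, since each edge is counted twice, and also $\sum_v\chi(v)=1$.

Relativize the rewriting to the elements that occur in some fact. The result has rank at most $k+1$ and distinguishes $(\mathcal P^0,\mathbf a)$ from $(\mathcal P^u,\mathbf a)$. We obtain a contradiction by showing that Duplicator wins the $(k+1)$-round Ehrenfeucht–Fraïssé game on these structures.

For a path $W$ in $K$ from $u'$ to $u''$, flipping the values of all maps $f$ on the edges of $W$ is an isomorphism $\phi_W:\mathcal P^{u'}\to\mathcal P^{u''}$. It commutes with $\pi$ and fixes every element whose projection is not on $W$. After round $i$, Duplicator maintains

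- a connected set $K_i\subseteq K$ of size at least $(2m)^{k+1-i}$ that avoids the projections of all chosen elements;
- a vertex $u_i\in K_i$ and an isomorphism $\iota_i:\mathcal P^u\to\mathcal P^{u_i}$ that commutes with $\pi$ and maps the elements chosen in $\mathcal P^u$ to their partners in $\mathcal P^0$.

Since $\mathcal P^{u_i}$ and $\mathcal P^0$ coincide outside $\pi^{-1}(u_i)$, this guarantees a partial isomorphism. Initially, $K_0=K$, $u_0=u$, and $\iota_0$ is the identity.

Suppose that Spoiler chooses an element with projection $v$. Let $K_{i+1}$ be a largest component of $K_i\setminus\{v\}$. There are at most $2m-1$ components, so $|K_{i+1}|\ge(|K_i|-1)/(2m-1)\ge(2m)^{k-i}$. Pick $u_{i+1}\in K_{i+1}$ and a path $W$ from $u_i$ to $u_{i+1}$ in $K_i$. Put $\iota_{i+1}=\phi_W\circ\iota_i$. Earlier choices are not affected. Since $v\neq u_{i+1}$, Duplicator can answer according to $\iota_{i+1}$ or its inverse. ∎

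## E Proofs for Section 7

**Proof of Theorem 3.** We compute a number $k$ with $\log N(Q)\le k\le\mathrm{poly}(|Q|)\cdot\log N(Q)$ and show that $\log N(Q)\le2^{\mathrm{poly}(|Q|)}$. By Proposition 2 and Theorems 1 and 2, we can then output $\Gamma_k^\circ$.

Let $\rho$ be a fresh role name and $Q^\rho=(\mathcal T,\Sigma\cup\{\rho\},q)$. In this proof, types and $\psi$ refer to Proposition 1 applied to $Q^\rho$. Increase $m$ polynomially so that there are at most $2^m$ types. A *tree edge* of a forest is a role assertion between two non-core individuals. Let $\mathcal A^e$ result from $\mathcal A$ by changing the role of the edge $e$ to $\rho$. A tree edge $e$ of a forest $(\mathcal A,\mathbf a)$ over $\Sigma$ is *essential* if $\mathcal A\models Q(\mathbf a)$ and $\mathcal A^e\not\models Q^\rho(\mathbf a)$. We use three facts.

(E1) *The image of any homomorphism from a member of $\mathcal M(Q)$ to a forest contains all essential edges.* If it missed $e$, the member would map to $\mathcal A^e$. In particular, a forest has at most $N(Q)$ essential edges.

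(E2) *In a member $(\mathcal P,\mathbf a)$ of $\mathcal M(Q)$, all tree edges are essential.* Suppose that $\mathcal P^e\models Q^\rho(\mathbf a)$. The source of $e$ and all core individuals occur in $\mathcal P\setminus\{e\}$. If the target of $e$ does not, map it to the source. Since $\rho$ occurs in neither $\mathcal T$ nor $q$, we get $\mathcal P\setminus\{e\}\models Q(\mathbf a)$. By Lemma 1, $\mathcal P$ embeds into this proper subset of itself, which is impossible.

(E3) *Replacing the subtree of a non-core individual with a tree whose root has the same type changes neither the types outside the subtree nor the truth of $Q^\rho(\mathbf a)$.* This follows from the form of simple programs and the last sentence of Proposition 1.

*Step 1: the depth is exponential.* Let $D=(m+1)(2^{m(m+2)}+1)$. We claim that no member $\mathcal P$ has a directed path of $D$ tree edges. Otherwise, mark edges $e_0,\dots,e_m$ on the path, with more than $2^{m(m+2)}$ individuals between any two consecutive ones. In each of these gaps, there are two individuals that have the same type as each other in each of the $m+2$ ABoxes $\mathcal P,\mathcal P^{e_0},\dots,\mathcal P^{e_m}$. Repeat the piece of the tree between these two individuals $N(Q)$ more times.

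By (E2) and (E3), the marked edges are essential in the resulting forest, and they have pairwise distance at least $N(Q)$. Some member of $\mathcal M(Q)$ maps to this forest. It has at most $m$ connected components, each with at most $N(Q)$ individuals. So its image cannot contain all $m+1$ marked edges, contradicting (E1). This proves the claim, and it follows that $\log N(Q)\le2^{\mathrm{poly}(|Q|)}$.

*Step 2: counting essential edges.* By a *tree* we mean a tree-shaped $\Sigma$-ABox of outdegree at most $m$, or a single node without assertions. Let $\mathsf{tp}(\mathcal B)$ be the type of the root of a tree $\mathcal B$. Call $\mathcal B$ an *$M$-witness* for a pair $(t,t')$ of types if $\mathsf{tp}(\mathcal B)=t$ and at least $M$ edges $e$ satisfy $\mathsf{tp}(\mathcal B^e)=t'$. A *context* $H$ is a tree with two distinguished unlabeled leaves, its *holes*. Let $H[t_1,t_2]$ be the type of its root when the holes are given the types $t_1$ and $t_2$.

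Let $L_0$ be the set of pairs that have a 1-witness. Let $L_{j+1}$ be the set of pairs $(t,t')$ for which there are $(t_1,t_1'),(t_2,t_2')\in L_j$ and a context $H$ with

$$H[t_1,t_2]=t\quad\text{and}\quad H[t_1',t_2]=H[t_1,t_2']=t'.$$

Plugging witnesses into $H$ shows by induction that every pair in $L_j$ has a $2^j$-witness.

Conversely, put $Z=2^{m+1}mD$. We show that a pair with a $Z^j$-witness $\mathcal B$ of depth less than $D$ is in $L_j$. This is clear for $j=0$. For $j>0$, fix $M=Z^j$ witnessing edges, and let the *weight* of a node be the number of them in its subtree. Follow children of maximum weight from the root to a leaf. At most $mD$ edges start on this path, and all other edges lie in at most $mD$ subtrees that hang off it. So the root $c_1$ of one of these subtrees has weight at least $(M-mD)/(mD)\ge M/(2mD)$. The same holds for its sibling $c_2$ on the path.

There are at most $2^m$ types. So for $i=1,2$, at least $Z^{j-1}$ of the fixed edges below $c_i$ produce one and the same type $t_i'$ at $c_i$ when their role is changed to $\rho$. By induction, $(\mathsf{tp}(c_i),t_i')\in L_{j-1}$. Turning $c_1$ and $c_2$ into holes gives the required context.

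*Step 3: the estimate.* Call $(t,t')$ *decisive* if there is an $m$-forest over $\Sigma$ with one hole outside the core such that $\exists\mathbf y\,\psi(\mathbf a,\mathbf y)$ holds in the core when the hole has type $t$, but not when it has type $t'$. Let $\lambda$ be the largest $j$ such that $L_j$ contains a decisive pair, or $0$ if there is no such $j$. Plugging a $2^j$-witness into the hole gives $2^j$ essential edges. By (E1), $\lambda$ is thus well defined and $2^\lambda\le N(Q)$.

A member of $\mathcal M(Q)$ with $N$ individuals has at least $N-m-m^2$ tree edges, which lie in at most $m^2$ trees. By (E2) and Step 1, one of these trees is a witness of depth less than $D$ for a decisive pair, with at least $(N-m-m^2)/(m^22^m)$ witnessing edges, provided that this number is positive. By Step 2, the number is less than $Z^{\lambda+1}$. Hence $N(Q)\le Z^{\lambda+3}$, and $k=(\lambda+3)\lceil\log Z\rceil$ is as required.

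It remains to compute $\lambda$. Membership in $L_0$, the existence of a context for six given types, and decisiveness are all non-emptiness tests for bottom-up tree automata of size $2^{\mathrm{poly}(|Q|)}$. A state consists of at most three types and of flags that record the holes or the changed edge seen so far. For decisiveness, we also enumerate the exponentially many cores and the assignments into them. By Step 1, only $2^{\mathrm{poly}(|Q|)}$ sets $L_j$ need to be computed. ∎

**Proof of Theorem 4.** Fix an alternating polynomial space machine for an ExpTime-complete language $L$. We may assume that every non-halting configuration has exactly two successors and that no computation repeats a configuration. Given an input $w$ and a number $t$, modify the machine so that it starts with $2^t$ universal steps that only increment a counter. Configurations are then strings of $n=\mathrm{poly}(|w|+t)$ bits.

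Let $\Sigma$ consist of the roles $r_1,r_2$ and the concept names $V_i^v$ for $i\le n$ and $v\in\{0,1\}$, which say that bit $i$ is $v$. An $\mathcal{EL}$-TBox can evaluate monotone circuits in the $V_i^v$, with one fresh name per gate. So polynomially many inclusions define the following names:

- $\mathsf{Full}$: for each $i$, some $V_i^v$ holds;
- $\mathsf{Clash}$: for some $i$, both $V_i^0$ and $V_i^1$ hold;
- $\mathsf{Init}$: all labels of the initial configuration hold;
- $\mathsf{Or}$, $\mathsf{And}$, $\mathsf{Run}$, $\mathsf{Acc}$: the configuration is existential, universal, non-halting, accepting;
- $S_{b,i}^v$: bit $i$ of the $b$-th successor configuration is $v$.

For the last two items, we push negations to the inputs. These names then have the intended meaning at full individuals without a clash. For all $b,i,v$, add

$$\begin{aligned}
\mathsf{Full}\sqcap\mathsf{Clash}&\sqsubseteq\mathsf{Err}\\
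\mathsf{Full}\sqcap\mathsf{Run}\sqcap S_{b,i}^v\sqcap\exists r_b.(\mathsf{Full}\sqcap V_i^{1-v})&\sqsubseteq\mathsf{Err}\\
\mathsf{Full}\sqcap\mathsf{Run}\sqcap\exists r_b.\mathsf{Err}&\sqsubseteq\mathsf{Err}\\
\mathsf{Full}\sqcap\mathsf{Acc}&\sqsubseteq\mathsf{Win}\\
\mathsf{Full}\sqcap\mathsf{Or}\sqcap\exists r_b.\mathsf{Win}&\sqsubseteq\mathsf{Win}\\
\mathsf{Full}\sqcap\mathsf{And}\sqcap\exists r_1.\mathsf{Win}\sqcap\exists r_2.\mathsf{Win}&\sqsubseteq\mathsf{Win}
\end{aligned}$$

as well as $\mathsf{Init}\sqcap\mathsf{Err}\sqsubseteq\mathsf{Goal}$ and $\mathsf{Init}\sqcap\mathsf{Win}\sqsubseteq\mathsf{Goal}$. Let $Q_{w,t}$ be the resulting OMQ with the query $\mathsf{Goal}(x)$. Suppose that $a$ is an answer.

If $\mathsf{Err}(a)$ is entailed, take a shortest path $a=a_0,\dots,a_j$ along which $\mathsf{Err}$ is propagated, with one of the first two inclusions applied at $a_j$. Neither of them applies earlier on the path, so $a_0,\dots,a_{j-1}$ carry a computation of the machine. Thus $j\le2^n$, and the answer is witnessed by at most $2^n+2$ individuals.

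Otherwise, $\mathsf{Win}(a)$ is entailed, and no individual in its derivation satisfies $\mathsf{Err}$. The derivation is then an accepting computation tree, of depth less than $2^n$.

In both cases, the witness has bounded size. So $Q_{w,t}$ is always FO-rewritable.

If $w\notin L$, only the first case occurs. Then $N(Q_{w,t})\le2^n+2$ by Lemma 1, and $\mathsf{ndl}(Q_{w,t})$ is polynomial by Theorem 2.

If $w\in L$, view an accepting computation tree as an ABox. Its root is an answer, it has at least $2^{2^t}$ edges, and deleting any edge destroys the answer. Hence $N(Q_{w,t})\ge2^{2^t}$, and Theorem 2 gives $\mathsf{opt}(Q_{w,t})\ge2^t/\log(2m)-3$.

Point 1 follows by fixing $w\in L$ and letting $t$ grow. For Point 2, take $t=|w|$, which gives the hardness claim. An algorithm with the stated running time would halt on $Q_{w,|w|}$ within a fixed polynomial bound if $w\notin L$. For long $w\in L$, it could not even write its output within this bound. So $L$ would be in PTime, contradicting the time hierarchy theorem.

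For Point 3, fix $w\notin L$ and let $t$ grow. Let $\mathcal A$ be the $r_1$-path with root $a$ that carries the first $2^t$ steps of the computation, except that one bit of the last configuration is flipped. Then $a$ is an answer on $\mathcal A$, but not on any proper prefix of $\mathcal A$.

Suppose that there is a monadic NDL-rewriting of size $s<2^t$. Unfold a derivation of $a$ into a CQ, choosing in each rule body the atoms that make it true and eliminating equalities. This CQ is a tree of rule bodies, in which each body is attached to its parent at no more than one variable. No rule repeats along a branch. So every variable connected to the answer variable is within distance $s$ of it.

Let $\mathcal A'$ be the disjoint union of the prefix of $\mathcal A$ of length $s$ and a fresh copy of $\mathcal A$. Map the component of the answer variable into the prefix and all other components into the copy. This shows that the program returns $a$ on $\mathcal A'$, although $a$ is not a certain answer there. Hence $s\ge2^t$. ∎
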